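\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\rank}{rank}

\title{A simple rotation argument for Andreani's conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the conjecture of Andreani, Mart\'inez and Schuverdt
on second order optimality conditions, first proved by Mascarenhas.
A rotation of two vectors shows that a certain cone is convex, and the required
multipliers are the coefficients of a hyperplane which separates this cone from
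the origin.
\end{abstract}

\section{Introduction}

This note concerns second order necessary conditions for the nonlinear program
\begin{equation}\label{nlp}
\begin{array}{ll}
\text{minimize}   & f(x) \\
\text{subject to} & h(x) = 0 \in \R^m, \\
                  & g(x) \leq 0 \in \R^p
\end{array}
\end{equation}
at a point where the gradients of the constraints may be linearly dependent.
We place this point at the origin of $\R^n$ and discard the inactive
inequalities, which have no local effect and receive null multipliers. Thus
$h(0) = 0$ and $g(0) = 0$. Inequalities between vectors are read entry by
entry, $m$ or $p$ may be zero, and we write
\[
c(x) := \begin{pmatrix} h(x) \\ g(x) \end{pmatrix}
\qquad \text{and} \qquad
\cK := \ker Dc(0).
\]
Linear independence is replaced by the following weaker requirement.

\begin{definition}[The Mangasarian--Fromovitz Condition \cite{MF}]\label{defMF}
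This condition holds at the origin when $Dh(0)$ is surjective and some vector
$\bar d$ in its kernel satisfies $Dg(0)\bar d < 0$.
\end{definition}

At a local minimizer satisfying this condition, each $d \in \cK$ has its own
Lagrange multiplier for which the Lagrangian has nonnegative curvature along
$d$ \cite{BenTal}. Andreani, Mart\'inez and Schuverdt \cite{AMS} conjectured
that one multiplier serves for all $d \in \cK$ if the rank of $Dc$ rises by at
most one nearby, and Mascarenhas \cite{Mascarenhas} showed that they were right.

\begin{theorem}[Andreani's Conjecture]\label{thmMain}
Let $0$ be a local minimizer of \eqref{nlp} at which the Mangasarian--Fromovitz
condition holds. Assume that $f$, $h$ and $g$ are $C^2$ on an open set
$\cA \ni 0$ and that
\begin{equation}\label{rank}
\rank Dc(x) \leq \rank Dc(0) + 1 \qquad \text{for } x \in \cA.
\end{equation}
Then, for some $\lambda \in \R^m$ and $\mu \in \R^p$ with $\mu \geq 0$, the
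Lagrangian $L := f + \lambda^\T h + \mu^\T g$ satisfies
\begin{equation}\label{goal}
\nabla L(0) = 0
\qquad \text{and} \qquad
d^\T \nabla^2 L(0)\, d \geq 0 \quad \text{for all } d \in \cK.
\end{equation}
\end{theorem}

We follow the formulation in \cite{BHRV}. The preprint version of
\cite{Mascarenhas} leaves implicit both the conclusion $\nabla L(0) = 0$ and
the minimality of $0$. The latter is indispensable, as $f = -x_1^2$ and
$g = x_2$ show.

Before \cite{Mascarenhas}, the theorem was known when $Dc$ has constant rank
\cite{AMS}, when $Dc(0)$ has rank $m + p - 1$ \cite{BT}, when $Dc$ has a smooth
singular value decomposition \cite{BHRV}, and for a class of quadratic
constraints \cite{Haeser}. Recently, Andreani, Haeser, da Rosa and Silveira
\cite{AHRS} deduced from it a version with a weaker constraint qualification.

The proof below takes for granted only calculus, including the Implicit
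Function Theorem, and the separation of a point from a convex set. Its devices
have well known ancestors. Obtaining multipliers by separation is classical, to
first and to second order \cite{MF,BenTal}. The convexity of the range of a
pair of quadratic forms was found by Dines \cite{Dines}, and is a standard
route to Yuan's Lemma \cite{Yuan} and to the S-lemma \cite{PT}. Rotating two
vectors $u$ and $v$ while keeping $uu^\T + vv^\T$ fixed is the basic step in
the decomposition of Sturm and Zhang \cite{SZ}, and extremizing the norm of a
vector valued quadratic form is the idea in the usual proof of Otsuki's Lemma
\cite{Otsuki}. From Mascarenhas we borrow the observation that a rank bound
passes to limits of difference quotients. What we add is that, once these ideas
are combined, hypothesis \eqref{rank} gives convexity directly.

Section \ref{secCurves} expresses minimality in terms of curves. Section
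\ref{secCone} introduces a cone and shows that it is convex, by means of one
lemma whose proof is in the appendix. Section \ref{secProof} separates this
cone from the origin and obtains Theorem \ref{thmMain}. The hypotheses of this
theorem are in force throughout.

\section{Derivatives along curves}
\label{secCurves}

For a scalar or vector valued function $\varphi$ of class $C^2$, we regard
$D^2\varphi(0)$ as a symmetric bilinear map and set
\[
\varphi[d,a] := D^2\varphi(0)(d,d) + D\varphi(0)\,a.
\]
This is the second derivative of $\varphi(x(t))$ at $t = 0$ when the curve
$x(t)$ leaves the origin with velocity $d$ and acceleration $a$. Minimality is
used only through the next lemma, which is standard.

\begin{lemma}[No descent]\label{lemCurve}
No pair $(d,a) \in \cK \times \R^n$ satisfies
\[
f[d,a] < 0, \qquad h[d,a] = 0 \qquad \text{and} \qquad g[d,a] < 0.
\]
\end{lemma}

\begin{proof}
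Suppose that $(d,a)$ does. Then so does $(-d,a)$, and we may assume that
$Df(0)\,d \leq 0$. Let $R$ be a right inverse of $Dh(0)$. The Implicit Function
Theorem provides a $C^2$ function $s(t) \in \R^m$, with $s(0) = 0$, such that
\[
x(t) := t d + \tfrac{1}{2} t^2 a + R\,s(t)
\]
satisfies $h(x(t)) = 0$ for $t$ near $0$. Differentiating this identity at
$t = 0$ gives $s'(0) = -Dh(0)\,d = 0$, and differentiating it twice then gives
$s''(0) = -h[d,a] = 0$. Hence $x'(0) = d$ and $x''(0) = a$. Since
$Dg(0)\,d = 0$, for small $t > 0$ Taylor's formula yields
\[
g(x(t)) = \tfrac{1}{2} t^2 g[d,a] + o(t^2) < 0
\quad \text{and} \quad
f(x(t)) - f(0) \leq \tfrac{1}{2} t^2 f[d,a] + o(t^2) < 0.
\]
This contradicts the minimality of $0$.
\end{proof}

\section{The convex cone}
\label{secCone}

Let $\cC$ be the set of triples $(\alpha,y,z) \in \R \times \R^m \times \R^p$
such that
\begin{equation}\label{cone}
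f[d,a] < \alpha, \qquad h[d,a] = y \qquad \text{and} \qquad g[d,a] < z
\end{equation}
for some $(d,a) \in \cK \times \R^n$, which we call a \emph{witness} for the
triple. This set is nonempty, and Lemma \ref{lemCurve} says that
$0 \notin \cC$.

\begin{theorem}[Convexity]\label{thmConvex}
The set $\cC$ is closed under sums and under multiplication by positive
scalars. In particular, it is convex.
\end{theorem}

We cannot simply add two witnesses, because a cross term appears. The next
lemma, in which the rank bound is used, shows that after a rotation the cross
term of the constraints can be absorbed by the acceleration.

\begin{lemma}[The Rotation Lemma]\label{lemRot}
Given $u,v \in \cK$, let
\[
u_\theta := u \cos\theta + v \sin\theta
\qquad \text{and} \qquad
v_\theta := - u \sin\theta + v \cos\theta.
\]
For some $\theta \in \R$, the vector $D^2c(0)(u_\theta,v_\theta)$ lies in the
range of $Dc(0)$.
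\end{lemma}

\begin{proof}[Proof of Theorem \ref{thmConvex}]
The claim about multiples follows from
$\varphi[\sqrt{t}\,d,\, t a] = t\,\varphi[d,a]$ for $t > 0$. Consider now two
points of $\cC$, with witnesses $(u,a)$ and $(v,b)$. By Lemma \ref{lemRot},
there are $\theta \in \R$ and $w \in \R^n$ with
\begin{equation}\label{cross}
D^2c(0)(u_\theta,v_\theta) + Dc(0)\,w = 0.
\end{equation}
Every bilinear map $B$ satisfies
$B(u_\theta,u_\theta) + B(v_\theta,v_\theta) = B(u,u) + B(v,v)$. Therefore, for
$\varphi = f, h, g$ and either choice of sign,
\begin{equation}\label{sum}
\varphi[u_\theta \pm v_\theta,\ a + b \pm 2w]
= \varphi[u,a] + \varphi[v,b]
\pm 2 \bigl( D^2\varphi(0)(u_\theta,v_\theta) + D\varphi(0)\,w \bigr).
\end{equation}
For $h$ and $g$ the last term vanishes, by \eqref{cross}. For $f$ it is a real
number, and we choose the sign which makes it nonpositive. Then
$(u_\theta \pm v_\theta,\ a + b \pm 2w) \in \cK \times \R^n$ is a witness for
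the sum of the two points.
\end{proof}

\section{A short proof of the conjecture}
\label{secProof}

Mascarenhas \cite{Mascarenhas} starts from multipliers which depend on $d$ and
works to remove this dependence. He brings the problem to a canonical form,
after checking that the optimality conditions survive the change of variables.
He then proves, by induction and the spectral theorem, that the reduced
Hessians of the constraints are multiples of one matrix. Lastly, he applies a
version of Yuan's Lemma, derived from Dines' Theorem, to a compact interval
obtained from the set of multipliers. We need none of these steps, nor even the
prior existence of a multiplier.

The authors of \cite{AHRS} also report a direct proof (Theorem 7.1 in their
reference 23). We were unable to consult it, or the related note \cite{CH}, so
we cannot compare the details or rule out some overlap. The size of our
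argument can nevertheless be measured in absolute terms: when restricted to
$d = 0$ it is the familiar proof of the first order multiplier rule, and all
that the conjecture requires beyond that proof is one more term in Taylor's
formula, Lemma \ref{lemRot} and identity \eqref{sum}.

\begin{proof}[Proof of Theorem \ref{thmMain}]
If a nonempty convex subset of a Euclidean space misses the origin, then some
nonzero linear functional is nonnegative on it
\cite[Theorem 11.3]{Rockafellar}. By Lemma \ref{lemCurve} and Theorem
\ref{thmConvex}, there is thus $(\tau,\lambda,\mu) \neq 0$ such that
\[
\tau \alpha + \lambda^\T y + \mu^\T z \geq 0
\qquad \text{for all } (\alpha,y,z) \in \cC.
\]
We can increase $\alpha$, or any entry of $z$, as much as we like without
leaving $\cC$, so $\tau \geq 0$ and $\mu \geq 0$. Put
$L := \tau f + \lambda^\T h + \mu^\T g$. Letting $\alpha$ and $z$ decrease to
$f[d,a]$ and $g[d,a]$ in \eqref{cone}, we find that
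\[
L[d,a] = d^\T \nabla^2 L(0)\, d + \nabla L(0)^\T a \geq 0
\qquad \text{for all } d \in \cK \text{ and } a \in \R^n.
\]
The choices $d = 0$ and $a = 0$ give, respectively, the two parts of
\eqref{goal}.

It remains to normalize $\tau$. If $\tau = 0$ then
$\lambda^\T Dh(0) + \mu^\T Dg(0) = 0$. Applying this equation to the vector
$\bar d$ in Definition \ref{defMF} gives $\mu = 0$, and the surjectivity of
$Dh(0)$ then gives $\lambda = 0$, a contradiction. Hence $\tau > 0$, and we
divide $L$ by $\tau$.
\end{proof}

The argument proves slightly more than was conjectured, because the proof of
Lemma \ref{lemRot} uses \eqref{rank} only for $x \in \cA \cap \cK$. This is a
strictly weaker hypothesis. For instance, if $n = 3$, $m = 0$, $f = -x_1$ and
$g = (x_1,\ x_1 + x_1 x_2,\ x_1 + x_1 x_3)$, then $Dc$ has rank one on
$\cK = \{x_1 = 0\}$ and rank three everywhere else.

\appendix

\section{Linear Algebra}

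\begin{proof}[Proof of Lemma \ref{lemRot}]
Write $J := Dc(0)$ and $B := D^2c(0)$, and let $P$ be the orthogonal projection
whose kernel is the range of $J$. The derivative of $u_\theta$ with respect to
$\theta$ is $v_\theta$, so the periodic function
\[
q(\theta) := P B(u_\theta,u_\theta)
\qquad \text{has derivative} \qquad
q'(\theta) = 2 P B(u_\theta,v_\theta).
\]
Fix $\theta$ maximizing $\|q(\theta)\|^2$. It suffices to show that
$q'(\theta) = 0$.

Suppose otherwise. Then $q$ is not identically zero, and maximality implies
that $q(\theta)$ is nonzero and orthogonal to $q'(\theta)$. These two vectors
are thus linearly independent. Let $k := \rank J$ and choose $e_1,\dots,e_k$ so
that $Je_1,\dots,Je_k$ form a basis of the range of $J$. Since this range is
the kernel of $P$, the $k + 2$ vectors
\[
Je_1,\ \dots,\ Je_k, \quad B(u_\theta,u_\theta), \quad B(u_\theta,v_\theta)
\]
are linearly independent. As $Ju_\theta = Jv_\theta = 0$, they are the limits,
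when $t \to 0$, of
\[
Dc(t u_\theta)\,e_1,\ \dots,\ Dc(t u_\theta)\,e_k, \quad
\tfrac{1}{t} Dc(t u_\theta)\,u_\theta, \quad
\tfrac{1}{t} Dc(t u_\theta)\,v_\theta.
\]
Linear independence is an open condition, so
$\rank Dc(t u_\theta) \geq k + 2$ for small $t \neq 0$. This contradicts
\eqref{rank}.
\end{proof}

\end{document}
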